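# Which Independences of the Mallows Model Can a Bayesian Network Display?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for Mallows preferences rely on the independences of the repeated insertion process. We ask whether a Bayesian network, with any hidden variables whatsoever, can display all the independences of the model. Draw each pairwise comparison as a chord of a circle that carries the reference ranking. For every dispersion $\phi<1$, we prove that two sets of comparisons remain independent under all evidence from a third set exactly when the chords of that set do not link them. Although this criterion is graphical, no Bayesian network for the model displays it once the number $m$ of items reaches $15+52/\ln(1/\phi)$. We also determine how much can be displayed. The independences of a family of intervals can be displayed together if the intervals fit into one tree and, up to $O(\sqrt{m/(1-\phi)})$ items, only then. Finally, we show that deciding conditional independence among the position variables of the insertion process is coNP-hard.

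## 1 Introduction

A system that reasons about preferences needs to know which observations are relevant to which queries. Bayesian networks offer a standard answer, since independences can be read from their graphs by d-separation [Pearl, 1988]. The graph may, however, miss some independences of the distribution. One then looks for a better network, often by introducing hidden variables.

We study this issue for the *Mallows model* [Mallows, 1957], with evidence in the form of pairwise comparisons [Lu and Boutilier, 2014]. The model is generated by the *Repeated Insertion Model (RIM)* [Doignon *et al.*, 2004]. Kenig and Kimelfeld [2016] showed that the positions of items in this process are independent when their time spans are disjoint, and built a Bayesian network on this basis. Inference algorithms followed [Kenig *et al.*, 2018]. Yet their first example, the evidence $\{\sigma_1\succ\sigma_4,\ \sigma_3\succ\sigma_2\}$, consists of two comparisons that are independent in the model and connected in the network. *Is this a shortcoming of that particular network, or must every Bayesian network for the Mallows model hide some of its independences?*

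Sufficient conditions for independence are known. The model factorizes over intervals of the reference ranking [Bhatnagar and Peled, 2015], and such factorizations underlie hierarchical riffled independence [Huang *et al.*, 2012] and recursive inversion models [Meek and Meilă, 2014]. Pérez [2026] expresses insertion and riffle models as Bayesian networks over relative ranks. The closest negative result is by Turvey [2026]: a nonuniform Mallows ranking of four or more items cannot be obtained by sorting independent utilities. His proof shows that the comparisons of $\sigma_1,\sigma_3$ and of $\sigma_2,\sigma_4$ are dependent, whereas utilities would make them independent.

Our question concerns networks that assert only *true* independences, so no such test can refute them. We instead use inequalities that hidden variables impose on observed ones [Fritz, 2012; Evans, 2016]. Wood and Spekkens [2015] showed that quantum correlations violating a Bell inequality have no causal model that displays their independences. We find that the same happens in an ordinary model of preferences.

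**Contributions.** We prove the following for every dispersion $\phi\in(0,1)$.

1. We give a necessary and sufficient condition for two sets of comparisons to be independent under all evidence from a third set (Theorem 1). In contrast, conditional independence among position variables is coNP-hard (Theorem 2).
2. We show that, beyond an explicit number of items, every Bayesian network for the model connects two independent comparisons (Theorem 3).
3. We characterize the families of intervals whose independences one network can display, up to $O(\sqrt{m/(1-\phi)})$ items (Theorem 4). With this tolerance, the family displayed by the RIM network cannot be enlarged.

**Roadmap.** Section 2 gives the notation and background. We determine the independences in Section 3, and study the networks that display them in Section 4. Section 5 concludes.

## 2 Preliminaries

### 2.1 Mallows Rankings and Intervals

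**Basic notation.** We identify the item $\sigma_i$ with $i$, so the reference ranking is $1,\dots,m$. We write $i\succ j$ when $i$ is ranked above $j$. For a pair $e=\{i,j\}$ with $i<j$, the *comparison* $Y_e=Y_{ij}$ is 1 if $j\succ i$ (an *inversion*), and 0 otherwise. For a set $E$ of pairs, $\mathbf Y_E=(Y_e)_{e\in E}$.

**The Mallows model** gives a ranking $r$ probability proportional to $\phi^{\mathrm{inv}(r)}$, where $\mathrm{inv}(r)$ counts its inversions. We assume throughout that $0<\phi<1$. *Evidence on* a set $G$ of pairs is an event $\nu$ of positive probability that fixes the outcomes of some (possibly none) of the pairs in $G$.

**Position variables.** For $i\le t$, the variable $X_i^t$ is the position of $i$ among the items $1,\dots,t$. RIM draws the insertion positions $X_t^t$ independently.

**Intervals.** Given a partition of $[m]$ into intervals, the *interleaving* of a ranking is the word that records which interval occupies each position. It determines the number of inversions between different intervals. The following lemma is standard.

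**Lemma 1.** *Partition $[m]$ into $K$ intervals.*

1. *The interleaving and the rankings induced on the intervals are mutually independent. Each induced ranking is Mallows with dispersion $\phi$.*
2. *An interleaving with $k$ inversions has probability at least $K^{-m}\phi^k$.*
3. *An event that forces at least $k$ inversions between different intervals has probability at most $K^m\phi^k$.*

*Proof.* A ranking corresponds bijectively to its interleaving and induced rankings, and their inversion counts add up. This gives the first claim. It also shows that an interleaving with $k$ inversions has probability $\phi^k/Z$ for a constant $Z$. There are at most $K^m$ interleavings and one has no inversions, so $1\le Z\le K^m$. The other claims follow. □

In particular, the ranking inside an interval $I$ is independent of the ranking of $[m]\setminus I$.

### 2.2 Bayesian Networks

**Definition 1 (Network for the model).** *A network for the Mallows model is a Bayesian network whose nodes include all the comparisons $Y_e$, with their Mallows joint distribution. The other nodes are hidden. There may be any finite number of them, discrete or continuous, and the network may depend on $m$ and $\phi$.*

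We count a node among its own ancestors. Two sets of nodes are d-separated by the empty set exactly when they have no common ancestor, and we then say that the network *separates* them. Every node can be written as a function of its parents and of its own independent *noise variable*. Hence it is a function of the noise variables of its ancestors.

**Definition 2 (Displayed interval).** *A network displays an interval $I$ if it separates the comparisons within $I$ from the comparisons within $[m]\setminus I$.*

**Example 1.** *In the RIM network, following Kenig and Kimelfeld [2016], the parents of $X_i^t$ for $t>i$ are $X_i^{t-1}$ and $X_t^t$. We attach the comparisons by $Y_{ij}=\mathbb 1[X_j^j\le X_i^{j-1}]$. The roots above $Y_{ij}$ are $X_i^i,\dots,X_j^j$, so every prefix $[1,t]$ is displayed. The interval $[2,3]$ is not, since $Y_{14}$ and $Y_{23}$ share ancestors.*

## 3 Independence in the Mallows Model

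Place $1,\dots,m$ in order on a circle, and regard each pair as a straight chord. Two chords *meet* if they share an endpoint or cross.

### 3.1 Comparisons without Evidence

**Lemma 2.** *If no chord of $E$ meets a chord of $F$, then $\mathbf Y_E\perp\mathbf Y_F$.*

*Proof.* Split $E\cup F$ into connected components under the meeting relation. Each lies in $E$ or in $F$, so it suffices to show that the components are mutually independent.

Choose a component $C$ whose endpoints span a shortest interval $[a,b]$. Suppose that another component has an endpoint in $[a,b]$. That endpoint lies strictly between $a$ and $b$. By minimality, this component also has an endpoint outside $[a,b]$. It therefore contains a path in the disc that intersects the path from $a$ to $b$ in $C$, a contradiction.

So all other chords have both endpoints outside $[a,b]$, and $\mathbf Y_C$ is independent of them by Lemma 1. Remove $C$ and repeat. □

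The next lemma is the converse for two chords. The case of $Y_{13}$ and $Y_{24}$ is the computation of Turvey [2026].

**Lemma 3.** *If two distinct chords $e,f$ meet, then $\mathrm{Cov}(Y_e,Y_f)\neq0$. If they cross, the covariance is positive.*

*Proof.* Reversing both the ranking and the reference order preserves the model. We may therefore assume that $e=\{a,c\}$ and $f=\{b,d\}$, where $a<c<d$ and $a\le b\le c$. Write $Y=Y_{ac}$.

Let $\delta(x)$ be the probability that exactly $x$ items of $[a,c]$ are above $d$. Exchanging $d$ with the highest item of $[a,c]$ below it is injective, increases $x$ by one, and decreases the number of inversions. Hence
$$\delta(x+1)\ge\delta(x)/\phi>0\qquad(0\le x\le c-a).\tag{1}$$
Let $X$ be the position of $b$ within $[a,c]$, and let $\psi(x)=\delta(0)+\dots+\delta(x-1)$. By Lemma 1, the number of items of $[a,c]$ above $d$ is independent of the ranking of $[a,c]$. Therefore
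$$\mathrm{Cov}(Y,Y_{bd})=\mathrm{Cov}(Y,\psi(X)).$$

Call the $n=c-a-1$ items between $a$ and $c$ *inner*. Let $s$ and $t$ be the numbers of inner items above $a$ and above $c$, respectively. The triple $(s,t,Y)$ is independent of the order of the inner items. Its weight is $\phi^{s+n-t+Y}$, subject to $s\ge t$ if $Y=1$ and $s\le t$ if $Y=0$. This law is invariant under $(s,t)\mapsto(n-t,n-s)$. Summing over $t$ gives
$$P(s\mid Y=1)\propto1-\phi^{s+1},\qquad P(s\mid Y=0)\propto\phi^s-\phi^{n+1}.\tag{2}$$

*Shared endpoint.* The first law in (2) is increasing and the second is decreasing, so the first stochastically dominates the second. If $b=a$, then $X=s+1+Y$, and the covariance is positive because $\psi$ is strictly increasing. If $b=c$, then $X=t+2-Y$. By the invariance we may replace it with $n+3-(s+1+Y)$, so the covariance is negative.

*Crossing.* Suppose that $a<b<c$. Let $\beta\in[n]$ be the position of $b$ among the inner items, with law $\pi$. An adjacent exchange shows that $\pi(\beta+1)\ge\phi\,\pi(\beta)$. By (1), the product $\pi(\beta)\delta(\beta)$ is nondecreasing. Since $X=\beta+\mathbb 1[s<\beta]+\mathbb 1[t<\beta]$, we have
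$$\mathrm{Cov}(Y,\psi(X))=\sum_{\beta=1}^n\pi(\beta)\delta(\beta)\,\kappa_1(\beta)+\sum_{\beta=1}^n\pi(\beta)\big(\delta(\beta+1)-\delta(\beta)\big)\,\kappa_2(\beta),\tag{3}$$
where
$$\kappa_1(\beta)=\mathrm{Cov}\big(Y,\mathbb 1[s<\beta]+\mathbb 1[t<\beta]\big),\qquad \kappa_2(\beta)=\mathrm{Cov}\big(Y,\mathbb 1[\max(s,t)<\beta]\big).$$

On the event $\max(s,t)=k$, the outcomes $Y=1$ and $Y=0$ have weights $\phi^{n+1}(1+\dots+\phi^k)$ and $\phi^{n-k}(1+\dots+\phi^k)$. Their ratio $\phi^{k+1}$ is strictly decreasing in $k$. Thus $\kappa_2>0$, and by (1) the second sum in (3) is positive.

For the first sum, put $\beta'=n+1-\beta$. The invariance gives
$$\kappa_1(\beta)=\mathrm{Cov}\big(Y,\mathbb 1[s<\beta]-\mathbb 1[s<\beta']\big)=-\kappa_1(\beta').$$
For $\beta>\beta'$, this is the covariance of $Y$ with the event that $s$ lies in the window $[\beta',\beta-1]$, which is centered at $n/2$. Symmetrizing the laws in (2) under $s\mapsto n-s$ does not change the probability of the window. Now $\phi^s+\phi^{n-s}$ increases with $|s-n/2|$. So the first symmetrized law decreases away from the center, and the second increases. The window thus has at least its uniform probability given $Y=1$, and at most that given $Y=0$. Hence $\kappa_1(\beta)\ge0$. Pairing $\beta$ with $\beta'$ shows that the first sum is nonnegative. □

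### 3.2 Comparisons under Evidence

**Definition 3 (Linking).** *Let $E,F,G$ be disjoint sets of pairs. We say that $G$ links $E$ to $F$ if there are chords $g_0\in E$, $g_1,\dots,g_k\in G$ and $g_{k+1}\in F$, with $k\ge0$, each of which meets the next.*

**Theorem 1.** *The vectors $\mathbf Y_E$ and $\mathbf Y_F$ are independent under $P(\cdot\mid\nu)$ for every evidence $\nu$ on $G$ if and only if $G$ does not link $E$ to $F$.*

The elimination step in the proof is a polynomial form of the weak transitivity of binary variables, which Becker *et al.* [2005] used for Markov trees.

*Proof.* Suppose that there is no link. Add to $E$ the chords of $G$ that can be reached from $E$ through $G$, and add the rest of $G$ to $F$. The enlarged sets are independent by Lemma 2. Any evidence is a conjunction of one event on each side, so conditioning preserves the independence.

Conversely, take a shortest link $g_0,\dots,g_{k+1}$. Its nonconsecutive chords do not meet. Let $p_i=\mathbb E Y_{g_i}$ and $\xi_i=Y_{g_i}-p_i$. For $0\le l\le k$, define polynomials in $z_1,\dots,z_l$ by
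$$\langle f\rangle_l=\mathbb E\Big[f\prod_{i=1}^l(1+z_i\xi_i)\Big],\qquad \Delta_l=\langle1\rangle_l\langle\xi_0\xi_{l+1}\rangle_l-\langle\xi_0\rangle_l\langle\xi_{l+1}\rangle_l .$$
We show by induction that $\Delta_l$ is not the zero polynomial. For $l=0$ this is Lemma 3.

Let $l\ge1$ and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_{l-1}$. By Lemma 2, $\xi_{l+1}$ is independent of $(\xi_0,\dots,\xi_{l-1})$, so $\langle\xi_{l+1}\rangle=\langle\xi_0\xi_{l+1}\rangle=0$. With $S=\langle\xi_l\xi_{l+1}\rangle$ and $T=\langle\xi_0\xi_l\xi_{l+1}\rangle$, we obtain
$$\Delta_l=z_l\big(\langle1\rangle T-\langle\xi_0\rangle S\big)+z_l^2\big(\langle\xi_l\rangle T-\langle\xi_0\xi_l\rangle S\big).$$
If both coefficients vanish, then eliminating $T$ gives $S\Delta_{l-1}=0$. The constant term of $S$ is nonzero by Lemma 3, and $\Delta_{l-1}\ne0$ by induction. This contradiction completes the step.

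The polynomial $\Delta_k$ has degree at most two in each variable. It is therefore nonzero at some point with $z_i\in\{0,\,1/p_i,\,-1/(1-p_i)\}$ for all $i$. At this point each factor $1+z_i\xi_i$ is a positive multiple of $1$, $Y_{g_i}$ or $1-Y_{g_i}$. Their product is a multiple of the indicator of an event $\nu$ that fixes some pairs of $G$. Since $\Delta_k\ne0$ there, we have $P(\nu)>0$ and $\mathrm{Cov}(Y_{g_0},Y_{g_{k+1}}\mid\nu)\ne0$. □

In the observation model of Lu and Boutilier [2014], each comparison is revealed independently with probability $\alpha$. The *report* $O_e$ equals $Y_e$ if $e$ is revealed, and is blank otherwise.

**Corollary 1.** *Let $0<\alpha<1$. Then $\mathbf O_E\perp\mathbf O_F\mid\mathbf O_G$ if and only if $G$ does not link $E$ to $F$.*

*Proof.* Conditioning on a value of $\mathbf O_G$ is conditioning on evidence on $G$, and all such evidence occurs. Which pairs are revealed is independent of the ranking, and all of $E\cup F$ is revealed with positive probability. Now apply Theorem 1. □

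Linking is d-connection in the directed graph that gives a hidden parent to every two meeting chords. That graph therefore describes the conditional independences of the reports exactly.

### 3.3 Position Variables

For position variables there is no efficiently checkable criterion, unless P = NP.

**Theorem 2.** *Given a set $\mathbf Z$ of position variables, deciding whether $X_1^2\perp X_2^2\mid\mathbf Z$ is coNP-hard.*

*Proof.* Since $X_1^2+X_2^2=3$, independence fails exactly when two rankings $r,r'$ agree on $\mathbf Z$ and order items 1 and 2 differently. We reduce 3-SAT to the existence of such rankings. By padding, assume that the formula has $n$ variables and $n$ clauses.

The reference ranking starts with $1,2,3$, followed by blocks $C_1,V_1,\dots,C_n,V_n$. Block $C_i$ has two items for each literal of clause $i$. Block $V_i$ has two items for each of the two literals of variable $i$. Let $M$ be the number of items so far. A *conflict* is a pair $(p,q)$ of items with complementary literals, where $p$ is in a clause block and $q$ is in a variable block. For each conflict we append a block of $2M$ new items. The set $\mathbf Z$ consists of:

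- $X_1^3$, and $X_1^t$ for the last item $t$ of each $V_i$;
- $X_2^t$ for the last item $t$ of each $C_i$;
- $X_p^t$ and $X_q^t$ for the last item $t$ of the block of each conflict $(p,q)$.

Given $r,r'$, write $i\lhd j$ if $i\succ j$ in $r$ and $j\succ i$ in $r'$. This is a strict partial order, and
$$D_i^t:=X_i^t(r')-X_i^t(r)=|\{j\le t:i\lhd j\}|-|\{j\le t:j\lhd i\}|.$$
Consequently, $i\lhd j$ implies $D_i^t>D_j^t$ for all $t\ge\max(i,j)$.

Suppose that $r,r'$ agree on $\mathbf Z$ and, without loss of generality, $1\lhd2$. Just before $C_i$ we have $D_1=0$, hence $D_2<0$. At its end $D_2=0$, so some $p_i\in C_i$ satisfies $2\lhd p_i$. Likewise, some $q_i\in V_i$ satisfies $q_i\lhd1$. Then $q_j\lhd p_i$ for all $i,j$. Their values of $D$ never vanish together, so $(p_i,q_j)$ is not a conflict. The literals of the $q_j$ thus satisfy the formula.

Conversely, take a satisfying assignment. We define classes $K_1,\dots,K_6$, which $r$ lists in this order and $r'$ in the opposite order. Both rankings put the remaining items last, and use the reference order within each class and among the remaining items. The remaining items then have $D=0$.

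Let $K_3=\{1\}$ and $K_4=\{2\}$. Let $K_2$ contain item 3 and the two items of the true literal in each $V_i$. Let $K_5$ contain the two items of one true literal in each $C_i$. The variables in the first two groups of $\mathbf Z$ now agree.

At most one item $x$ of each conflict is in a class. The classes $K_1,K_6$ will consist of appended items, so for $t>M$,
$$D_x^t=D_x^M+|K_6\cap[t]|-|K_1\cap[t]|.$$
A block of $2M$ items suffices to move the last difference from any value in $[-M,M]$ to any other. We treat the conflicts in order and set it to $-D_x^M$ each time. Then $r,r'$ agree on all of $\mathbf Z$. □

## 4 Bayesian Networks for the Mallows Model

### 4.1 No Network Displays Everything

For uniform rankings, one hidden utility per item separates every two comparisons on disjoint items. We show that every $\phi<1$ behaves differently.

We use the following case of the inequality of Finner [1992], which Renou *et al.* [2019] applied to networks with hidden sources. Suppose that each of the events $A_1,\dots,A_k$ is determined by a subset of a family of independent variables, and that each variable belongs to at most two of these subsets. Then $P(\bigcap_i A_i)^2\le\prod_i P(A_i)$.

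**Theorem 3.** *If $m\ge15+52/\ln(1/\phi)$, then in every network for the Mallows model some two independent comparisons have a common ancestor.*

*Proof.* Suppose otherwise. By Lemma 2, chords that do not meet have no common ancestor. Let $n=\lfloor m/4\rfloor$, and split $[4n]$ into consecutive intervals $B_1,\dots,B_4$ of size $n$. For $t=1,2$, define:

- $A_t$: each of $B_1,B_3$ is ranked in reference order, and $e_t=\{t,\,3n+1-t\}$ is inverted;
- $A'_t$: each of $B_2,B_4$ is ranked in reference order, and $e'_t=\{n+t,\,4n+1-t\}$ is inverted.

Each event *uses* the chords within its two intervals and one further chord. Suppose that a node is an ancestor of chords used by three of the events, say $A_1$, $A_2$ and $A'_t$. Chords within $B_1$ or within $B_3$ meet no chord used by $A'_t$. So the node is an ancestor of both $e_1$ and $e_2$. These chords do not meet, a contradiction. The case of $A'_1,A'_2,A_t$ is the same. Finner's inequality, applied to the noise variables, gives
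$$P(A_1\cap A_2\cap A'_1\cap A'_2)^2\le P(A_1)P(A_2)P(A'_1)P(A'_2).\tag{4}$$

Let $\rho$ be the probability that an interval of size $n$ is in reference order. All four events hold if each $B_i$ is in reference order and the intervals are ranked as $B_3,B_1,B_4,B_2$. By Lemma 1, this has probability at least $\rho^44^{-4n}\phi^{3n^2}$.

On $A_t$, some $k=n+1-t$ items of $B_3$ are all above some $k$ items of $B_1$. Each item of $B_2$ is below all of the former or above all of the latter. So the interleaving of $B_1,B_2,B_3$ has at least $k^2+nk$ inversions, and Lemma 1 gives $P(A_t)\le\rho^23^{3n}\phi^{k^2+nk}$. The same bound holds for $A'_t$.

The two exponents are $2n^2$ and $2n^2-3n+1$. Hence (4) implies
$$(n^2-3n+1)\ln(1/\phi)\le n\ln(4^43^6)<13n.\tag{5}$$
This is impossible, because $n-3\ge13/\ln(1/\phi)$. □

For $\phi=1/2$, the theorem applies from 91 items on. The proof also applies to reports. Require in each event that the chords it uses be revealed, and absorb the factors for chords within an interval into $\rho$. This only adds $2\ln(1/\alpha)$ to the upper bounds in (5). Thus, for large $m$, the graph that follows Corollary 1 describes the independences exactly, and yet no conditional probability tables on it generate the reports.

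### 4.2 The Intervals That a Network Can Display

Every independence in Theorem 1 was derived from the independences of intervals. We now ask which of these can be displayed together.

**Definition 4 (Overlap).** *The overlap of intervals $I,J$ is the smallest of the sizes of $I\cap J$, $I\setminus J$, $J\setminus I$ and $[m]\setminus(I\cup J)$.*

**Theorem 4.** *Let $\mathcal I$ be a family of intervals, and let $h=\big\lceil2\sqrt{m/(1-\phi)}\,\big\rceil$.*

1. *If every two members of $\mathcal I$ have overlap zero, then some network for the Mallows model displays all of $\mathcal I$.*
2. *If two members have overlap at least $20h$, then no network for the Mallows model displays both.*

In particular, fix $\phi$ and finitely many intervals whose endpoints are given as fractions of $m$. For all large $m$, one network displays them if and only if all their overlaps are zero.

The first part is the hierarchical factorization of Huang *et al.* [2012] and Meek and Meilă [2014], read as a network.

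*Proof of part 1.* Replace every interval that contains $m$ by its complement, discarding the empty set. This changes neither the overlaps nor the required separations. Any two members are now nested or disjoint. So $\mathcal I$ is contained in a binary tree of intervals, with root $[m]$ and the single items as leaves.

For each internal tree node, create a hidden variable holding the interleaving of its two children. These variables are independent by Lemma 1. The comparison $Y_{ij}$ is a function of the variables on the tree path between $i$ and $j$, which we take as its parents. For a tree interval $I$, this path lies in the subtree of $I$ when $i,j\in I$, and avoids that subtree when $i,j\notin I$. □

The second part rests on an inequality that combines separation with transitivity. Its proof is in the spirit of the support arguments of Fritz [2012] for a cycle of four hidden sources.

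Let $B_1,\dots,B_4$ be disjoint sets of items, and let $\mathbf Y^{st}$ denote the comparisons between $B_s$ and $B_t$. For $\Lambda\subseteq B_1\times B_3$ and $\Lambda'\subseteq B_2\times B_4$, define four events:

- $W$: for every $(i,k)\in\Lambda$ there is $l\in B_4$ with $k\succ l\succ i$;
- $N$: there are no $(i,k)\in\Lambda$ and $j\in B_2$ with $i\succ j\succ k$;
- $W'$: for every $(j,l)\in\Lambda'$ there is $i\in B_1$ with $l\succ i\succ j$;
- $N'$: there are no $(j,l)\in\Lambda'$ and $k\in B_3$ with $j\succ k\succ l$.

**Lemma 4.** *If a network for a distribution over rankings separates $\mathbf Y^{12}$ from $\mathbf Y^{34}$, and $\mathbf Y^{23}$ from $\mathbf Y^{14}$, then*
$$P(W\cap W')\le P(N)\,P(N').$$

*Proof.* Let $S$ and $T$ be the sets of ancestors of $\mathbf Y^{12}$ and $\mathbf Y^{23}$. Let $U_1,U_2,U_3,U_4$ collect the noise variables of $S\setminus T$, of $S\cap T$, of $T\setminus S$, and of all other nodes. These four vectors are independent. By the two separations, each of the vectors $\mathbf Y^{st}$ in the statement is a function of $(U_s,U_t)$.

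Thus $W$ is determined by $(U_1,U_3,U_4)$, and $N$ by $(U_1,U_2,U_3)$. They are conditionally independent given $(U_1,U_3)$. By transitivity $W$ implies $N$, so
$$0=P(W\setminus N)=\mathbb E\big[P(W\mid U_1,U_3)\,\big(1-P(N\mid U_1,U_3)\big)\big].$$
Let $A$ be the event that $P(W\mid U_1,U_3)>0$. Up to null sets, $W\subseteq A\subseteq N$. In the same way, $W'\subseteq A'\subseteq N'$ for an event $A'$ determined by $(U_2,U_4)$. The events $A$ and $A'$ are independent, and the claim follows. □

*Proof of Theorem 4, part 2.* Suppose that a network displays $I$ and $J$, which have overlap at least $20h$, and let $I$ start first. Then $I\setminus J$, $I\cap J$ and $J\setminus I$ are consecutive intervals. At least $10h$ of the other items lie on one side of them. Adding that side gives four consecutive intervals $B_1,\dots,B_4$, with sizes $n_1,n_4\ge10h$ and $n_2,n_3\ge20h$.

The network displays $B_2\cup B_3$ and one of $B_1\cup B_2$ and $B_3\cup B_4$. Hence Lemma 4 applies. We also have $h\ge8$, since $m\ge80$.

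*The events.* We cut four sets of $9h$ items into consecutive groups of size $h$, numbered in reference order:

- the last $9h$ items of $B_1$ into $L_1,\dots,L_9$, and the first $9h$ of $B_3$ into $R_1,\dots,R_9$;
- the last $9h$ items of $B_2$ into $L'_1,\dots,L'_9$, and the first $9h$ of $B_4$ into $R'_1,\dots,R'_9$.

Let $M$ be the rest of $B_2$, and $M'$ the rest of $B_3$. Let $\Lambda$ be the union of the 44 sets $L_u\times R_v$ with $v\le u$ and $(u,v)\ne(5,5)$. Define $\Lambda'$ in the same way from the primed groups.

*Upper bounds.* Suppose that $N$ holds, and let $j\in B_2$. Let $u$ be the largest index such that $L_u$ has an item above $j$, with $u=0$ if there is none. Let $v$ be the smallest index such that $R_v$ has an item below $j$, with $v=10$ if there is none. At least $(9-u)h$ items of $B_1$ are below $j$, and at least $(v-1)h$ items of $B_3$ are above $j$.

By $N$, either $v>u$ or $u=v=5$. In the first case, $j$ has at least $9h$ inversions with $B_1\cup B_3$. In the second case it has at least $8h$, and there are at least $16h^2$ inversions between $B_1$ and $B_3$.

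If the second case occurs for some $j$, we obtain at least $8hn_2+16h^2$ inversions in total. Otherwise we obtain at least $9hn_2$, which is no smaller. Apply Lemma 1 to the partition into $B_2$ and the intervals on its two sides, and argue likewise for $N'$ and $B_3$. This gives
$$P(N)P(N')\le9^m\,\phi^{8h(n_2+n_3)+32h^2}.\tag{6}$$

*Lower bound.* Consider the sequence
$$\Gamma=R_1*L_1\;\;R_2*L_2\;\;R_3*L_3\;\;R_4*L_4\;\;L_5\;\;M\;\;R_5\;\;R_6*L_6\;\;R_7*L_7\;\;R_8*L_8\;\;R_9*L_9,$$
where the eight stars mark empty places, and let $\Gamma'$ be its primed copy. In $\Gamma$, the group $R_v$ precedes $L_u$ exactly when $L_u\times R_v\subseteq\Lambda$, and in that case a star lies between them.

Rank first the items that precede $L_1$ in the reference ranking, then $\Gamma$, then $\Gamma'$, and then the items that follow $R'_9$. Keep the reference order within each of the listed sets. There are $44h^2+8h(n_2-9h)$ inversions within $\Gamma$, and $44h^2+8h(n_3-9h)$ within $\Gamma'$. The only others are the $81h^2$ inversions between the groups $R_v$ and the groups $L'_u$. The total is $8h(n_2+n_3)+25h^2$.

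The eight items that follow $R'_9$ in the reference ranking belong to $B_4$. Move them to the stars of $\Gamma$. The eight items that precede $L_1$ belong to $B_1$. Move them to the stars of $\Gamma'$. These moves add at most $16m$ inversions.

The 36 groups, $M$, $M'$, the 16 moved items and the two remaining ends partition $[m]$ into at most 56 intervals. Every ranking with the resulting interleaving satisfies $W$ and $W'$. By Lemma 1,
$$P(W\cap W')\ge56^{-m}\,\phi^{8h(n_2+n_3)+25h^2+16m}.\tag{7}$$

*The contradiction.* Lemma 4, (6) and (7) imply
$$(7h^2-16m)\ln(1/\phi)\le m\ln504<7m.$$
But $h^2\ge4m/(1-\phi)$ and $\ln(1/\phi)\ge1-\phi$, so the left side is at least $12m$. □

We can now return to the RIM network of Example 1.

**Corollary 2.** *A network for the Mallows model that displays every prefix displays no interval that has at least $40h$ items and at least $20h$ items on each side.*

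*Proof.* Such an interval has overlap at least $20h$ with the prefix that ends in its middle. □

Each of these intervals is displayed by some network, by the first part of Theorem 4. None can be displayed together with the temporal independences of RIM.

## 5 Conclusions

We characterized when pairwise evidence can make Mallows comparisons dependent, and showed that the corresponding problem for position variables is coNP-hard. We then proved that every Bayesian network for a sufficiently large Mallows model hides some independences. Up to a tolerance of order $\sqrt{m/(1-\phi)}$, a network can display only the intervals of one tree. The RIM network is one such choice, and further hidden variables cannot improve on it in this sense.

Two questions remain open. Theorem 4 does not decide overlaps strictly between $0$ and $20h$. Also, Theorem 1 allows pairs of $G$ to go unreported. When all of them are always reported, there are additional independences, such as $Y_{12}\perp Y_{34}\mid Y_{13},Y_{14},Y_{23},Y_{24}$, and we have not characterized those.

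## References

[Becker *et al.*, 2005] Ann Becker, Dan Geiger, and Christopher Meek. Perfect tree-like Markovian distributions. *Probability and Mathematical Statistics*, 25(2), 2005.

[Bhatnagar and Peled, 2015] Nayantara Bhatnagar and Ron Peled. Lengths of monotone subsequences in a Mallows permutation. *Probability Theory and Related Fields*, 161, 2015.

[Doignon *et al.*, 2004] Jean-Paul Doignon, Aleksandar Pekeč, and Michel Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 69(1):33–54, 2004.

[Evans, 2016] Robin J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43(3), 2016.

[Finner, 1992] Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[Fritz, 2012] Tobias Fritz. Beyond Bell's theorem: Correlation scenarios. *New Journal of Physics*, 14:103001, 2012.

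[Huang *et al.*, 2012] Jonathan Huang, Ashish Kapoor, and Carlos Guestrin. Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532, 2012.

[Kenig and Kimelfeld, 2016] Batya Kenig and Benny Kimelfeld. A probabilistic graphical model for Mallows preferences. Workshop paper, 2016.

[Kenig *et al.*, 2018] Batya Kenig, Lovro Ilijasić, Haoyue Ping, Benny Kimelfeld, and Julia Stoyanovich. Probabilistic inference over repeated insertion models. In *AAAI*, 2018.

[Lu and Boutilier, 2014] Tyler Lu and Craig Boutilier. Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research*, 15:3783–3829, 2014.

[Mallows, 1957] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[Meek and Meilă, 2014] Christopher Meek and Marina Meilă. Recursive inversion models for permutations. In *NIPS*, 2014.

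[Pearl, 1988] Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Pérez, 2026] Aritz Pérez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.

[Renou *et al.*, 2019] Marc-Olivier Renou, Yuyi Wang, Sadra Boreiri, Salman Beigi, Nicolas Gisin, and Nicolas Brunner. Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287, 2019.

[Turvey, 2026] Luke Turvey. Permutations from ranking independent random variables. arXiv:2610.11895, 2026.

[Wood and Spekkens, 2015] Christopher J. Wood and Robert W. Spekkens. The lesson of causal discovery algorithms for quantum correlations: Causal explanations of Bell-inequality violations require fine-tuning. *New Journal of Physics*, 17:033002, 2015.
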